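# A SQUARE-ROOT LAW FOR THE COMPLEXITY OF MONTE CARLO-BASED DIRECT SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate search with simple decrease can visit $h^{-\Theta(n)}$ points of an $n$-dimensional box before it reduces the stencil size $h$. We determine how Monte Carlo sampling changes this worst case when one sample, of size a power of $1/h$, is used at each stencil size. Suppose that the simulated output has increments of nondegenerate variance and satisfies a uniform Cramér condition, and that the objective is bounded and not flat in that output. Then with high probability the count drops to $h^{-O(\sqrt n)}$ as $h\to0$. No smoothness or convexity in the decision variable is needed. The square root is sharp: on smooth problems with Gaussian sampling error, the method of Chen, Kelley, Xu, and Zhang can need $\varepsilon^{-\Omega(\sqrt n)}$ iterations to reach an $\varepsilon$-stationary point. If the error is a polynomial of fixed degree $d$ with independent coefficients of bounded density, the exponent for the worst starting point is $\Theta(n^{1/(d+1)})$. The same argument shows that the known $2^{\Omega(\sqrt n)}$ smoothed lower bound for 3-FLIP local search has the optimal exponent.

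**Key words.** direct search, simple decrease, Monte Carlo simulation, worst-case complexity, smoothed analysis

**AMS subject classifications.** 65K05, 90C56, 90C60, 68Q25

## 1. Introduction

We consider the problem

$$\min_{x\in X}\ G(x,F(x)),\qquad F(x)=E[\phi(\xi,x)],\qquad X=[0,1]^n. \tag{1.1}$$

The smoothing direct search method of Chen, Kelley, Xu, and Zhang [3] replaces $G$ by a smoothing function $\hat G$ and $F$ by an average over $N$ independent samples. It then applies coordinate search with stencil size $h$ to

$$\tilde f(x)=\hat G(x,F^N(x),\mu),\qquad F^N(x)=\frac1N\sum_{i=1}^N\phi(\xi^i,x). \tag{1.2}$$

Any decrease is accepted. When no stencil point is better than the current one, $h$ and $\mu$ are reduced and $N$ is increased. The iterations made with one value of $h$ form a *sweep*.

The analysis in [3] uses only that a sweep stays on a finite mesh, which has about $h^{-n}$ points. Its authors observe that a sweep could exhaust the mesh, and that in their experience this is very unlikely [3, §2]. We ask whether the sampling error already present in the method rules out such sweeps, and how long a sweep can really be.

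The sampling error replaces $n$ by $\sqrt n$, and in general it does no more. The table gives the worst exponent $E$ in the sweep length $h^{-E}$, as $h\to0$, for bounded objectives and $N$ a fixed power of $1/h$.

| Sampling error | Exponent $E$ | Result |
|---|---|---|
| none | $\Theta(n)$ | Theorem 4.3 |
| linear in $x$, from $\pm1$ samples (worst start) | $\Theta(n)$ | Proposition 4.5 |
| any error satisfying Assumption 3.1 | $O(\sqrt n)$ | Theorem 3.3 |
| linear in $x$, from Gaussian samples (fixed start) | $\Theta(\sqrt n)$ | Theorems 3.3, 4.3 |
| degree $d$, independent Gaussian coefficients (worst start) | $\Theta(n^{1/(d+1)})$ | Theorem 5.1 |
| independent Gaussian at each mesh point | $O(1)$ | §5 |

The main contribution is the matching pair in the third and fourth rows. The upper bound holds for every starting point and polling order, and allows arbitrary dependence of $G$ on $x$. It covers, for example, least squares with continuously distributed data and any bounded regularizer. The lower bound holds for the full algorithm of [3], on functions with uniformly bounded Hessian. Together they show that the worst-case iteration complexity of that algorithm, under the hypotheses of Corollary 3.4, is $\varepsilon^{-\Theta(\sqrt n)}$.

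The square root has a simple explanation. To move $k$ coordinates through $h^{-k}$ points with tiny decreases, the objective must cancel the sampling error in each of them to about $k$ digits in base $1/h$. Those $k^2$ digits can only be stored in the iterate, which has $n$ digits. The upper bound shows that this storage cannot be avoided. The lower bound builds an objective on which the algorithm measures its own sampling error and stores it.

Convergence of direct search with simple decrease goes back to Torczon [17]. Polynomial complexity bounds are known when a sufficient decrease is imposed [5, 8, 18], which excludes the long sweeps studied here. For simple decrease we know of no earlier general bound better than the size of the mesh. Smoothed analysis was introduced in [16], and has recently been applied to continuous methods by perturbing degenerate problems into nondegenerate ones [4].

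The closest work concerns local search for Max-Cut and binary constraint problems [1, 2, 7]. From it we take the idea of combining linearly independent perturbations with a union bound. Those papers use the quadratic structure of the objective and perturb its coefficients. Here the objective is arbitrary, and we count instead the points whose errors are determined by a few others. Michel and Scott [14] proved a $2^{\Omega(\sqrt n)}$ smoothed lower bound for 3-FLIP; Corollary 5.2 matches it. Long induced paths, one ingredient of our lower bounds, are classical [9, 11].

Section 2 states the algorithm and a counting lemma. Section 3 proves the upper bound and section 4 the lower bounds. Section 5 treats other error models.

## 2. Sweeps and improving paths

Let $\tau\in(0,1)$, $\gamma>1$, and $\mu_0\in(0,1]$. We use the algorithm of [3] with initial stencil size one.

> **Algorithm** `mc_smoothing_search`
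>
> Set $x=0$. **For** $t=0,1,2,\dots$
>
> 1. Put $h_t=2^{-t}$, $\mu_t=\mu_0h_t^\tau$, and $N_t=\lceil N_0h_t^{-2\gamma}\rceil$. Draw $N_t$ samples and define $\tilde f_t$ by (1.2).
> 2. Let $\hat y$ minimize $\tilde f_t$ over the feasible points $x\pm h_te_i$.
> 3. If $\tilde f_t(\hat y)<\tilde f_t(x)$, set $x=\hat y$ and return to step 2. Otherwise *stencil failure* ends sweep $t$.

As in the analysis of [3], $\tilde f_t$ is one function throughout a sweep. Each execution of step 2 is an iteration.

Write $q=1/h$ and $Q=q+1$. The mesh $X_h=X\cap h\mathbb Z^n$ is a graph with $Q^n$ vertices and degree at most $2n$. A path is *improving* for a function if the function strictly decreases along it. Every sweep is an improving path, whatever the polling order.

We first work on any graph with $V$ vertices and degree at most $\Delta\ge1$. Attach to each vertex $x$ a deterministic vector $\psi(x)$ in an inner product space, and fix $s\ge0$.

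DEFINITION 2.1. *The* flat *of $x_1,\dots,x_j$, $j\ge0$, is the set of vertices $x$ for which $\psi(x)$ is within distance $s$ of the span of $\psi(x_1),\dots,\psi(x_j)$. A sequence is* free *if each term lies outside the flat of the preceding terms.*

LEMMA 2.2. *Let $r\ge2$, $\Lambda\ge1$, and let $Y$ be a random function on the vertices. Suppose that flats of $j$ vertices have at most $\Phi_j$ elements, where $\Phi_0\le\dots\le\Phi_{r-1}=:\Phi$. Suppose also that*

$$\mathrm{Prob}\big(Y(x_1),\dots,Y(x_r)\in I\big)\le\pi(\eta)$$

*for every free sequence and every interval $I$ of length $\eta\le1$.*

(i) *For each $\eta\in(0,1]$, except with probability at most*

$$\frac{3\Lambda}{\eta}\,\pi(\eta)\,V\prod_{j=1}^{r-1}(\Delta\Phi_j), \tag{2.1}$$

*every improving path with values in $[-\Lambda,\Lambda]$ has at most $3\Lambda\Phi/\eta$ vertices.*

(ii) *If $\pi(\eta)=(K\eta)^r$ with $K\ge1$, then with probability at least $1-\delta$ every such path has at most $9\Delta\Lambda^2K^2\Phi^2\delta^{-1}V^{1/(r-1)}$ vertices.*

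*Proof.* Cover $[-\Lambda,\Lambda]$ by at most $3\Lambda/\eta$ intervals of length $\eta$. A path longer than claimed in (i) has more than $\Phi$ vertices with values in one of these intervals, say $I$. By monotonicity these vertices form a connected set $C$. This set is too large to lie in a flat of fewer than $r$ vertices.

Choose $x_1\in C$ outside the flat of the empty sequence. Given $x_1,\dots,x_j$ with $j<r$, the set $C$ meets their flat and is not contained in it. Hence some $x_{j+1}\in C$ lies outside that flat and is adjacent to it. We obtain a free sequence of length $r$ with all values in $I$.

The flats are deterministic, and there are at most $V\prod_{j=1}^{r-1}(\Delta\Phi_j)$ sequences with this adjacency property. A union bound gives (i).

For (ii), take $\eta^{-1}=\Delta\Phi K(3\Lambda KV/\delta)^{1/(r-1)}$. Then (2.1) is at most $\delta$, and $3\Lambda\Phi/\eta$ is at most the stated bound. ∎

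## 3. The upper bound with Monte Carlo simulation

We take $\phi$ to be real valued. If $F$ has further components that are simulated independently, one may condition on them and absorb them into $\hat G$. We write $\mathrm{sd}$ for the standard deviation.

ASSUMPTION 3.1. *There are constants $\sigma,B,\kappa>0$, $A\ge1$, and $\theta\in(0,1]$ such that the following hold.*

(i) *For $x,y\in X$, $\ \mathrm{sd}\,\phi(\xi,x)\le B$ and $\mathrm{sd}\big(\phi(\xi,x)-\phi(\xi,y)\big)\ge\sigma\|x-y\|$.*

(ii) *Every finite linear combination $W$ of the variables $\phi(\xi,x)$ satisfies*

$$|Ee^{\mathrm iW}|\le\exp(-\kappa\min\{\mathrm{Var}\,W,1\}).$$

(iii) *For $x\in X$, $\mu\in(0,1]$, and every interval $I$ of length $\eta\le1$, the set $\{z:\hat G(x,z,\mu)\in I\}$ is covered by at most $A$ intervals of length $A\eta^\theta$.*

Part (i) says that the error distinguishes different points. Part (ii) is a uniform Cramér condition, which excludes lattice-valued samples. Part (iii) says that the outer function does not ignore the simulation. Appendix A gives examples.

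We apply Definition 2.1 on $X_h$ with $\psi(x)=\phi(\xi,x)-F(x)\in L^2$ and $s=\sigma h/4$. Set

$$\rho=1+\frac{4B}{\sigma h},\qquad K=1+\frac{3A^2\sqrt N}{\sigma h\sqrt\kappa}.$$

Part (i), applied to opposite vertices of $X$, gives $\sigma\sqrt n\le2B$. Hence $\rho\ge\max\{3,Q\}$ and $\rho^2\ge2n$.

LEMMA 3.2. *Under Assumption 3.1, flats of $j$ points have at most $\rho^j$ elements. For a free sequence $x_1,\dots,x_r$ and an interval $I$ of length $\eta\le1$,*

$$\mathrm{Prob}\big(\tilde f(x_1),\dots,\tilde f(x_r)\in I\big)\le(K\eta^\theta)^r+(2A)^re^{-\kappa N}. \tag{3.1}$$

*Proof.* The vectors $\psi(x)$, $x\in X_h$, are at mutual distance at least $\sigma h$. Project those of a flat onto the span that defines it. The projections are at mutual distance at least $\sigma h/2$, and they lie in a ball of radius $B$ and dimension at most $j$. Comparing volumes gives the bound $\rho^j$.

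Let $\Sigma$ be the covariance matrix of $\psi(x_1),\dots,\psi(x_r)$. Since the sequence is free, Gram–Schmidt orthogonalization gives $\det\Sigma\ge s^{2r}$. Put $Z=(F^N(x_j)-F(x_j))_{j\le r}$. By part (iii), the event in (3.1) confines $Z$ to at most $A^r$ cubes of half-side $a=A\eta^\theta/2$.

Consider one such cube, with center $z_0$, and let $g$ be an independent standard normal vector in $\mathbb R^r$. The indicator of the cube is at most

$$e^{r/2}\exp\Big(-\frac{\|Z-z_0\|^2}{2a^2}\Big)=e^{r/2}E_g\,e^{\mathrm i g^T(Z-z_0)/a}.$$

Independence of the samples and part (ii) give

$$\big|E_Z\,e^{\mathrm i g^TZ/a}\big|\le\exp\Big(-\frac{\kappa\,g^T\Sigma g}{a^2N}\Big)+e^{-\kappa N}.$$

The expectation of the first term over $g$ is

$$\det\Big(\mathrm{Id}+\frac{2\kappa\Sigma}{a^2N}\Big)^{-1/2}\le\Big(\frac{a\sqrt N}{s\sqrt{2\kappa}}\Big)^r.$$

Summing over the cubes and using $\sqrt{2e}<3$ proves (3.1). ∎

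THEOREM 3.3. *Let Assumption 3.1 hold, let $\Lambda\ge1$ and $\delta\in(0,1)$, and put $M=\Lambda A\rho K/\delta$. There is a constant $c$, depending only on $\theta$, with the following property. If $\kappa N\ge cn\log M$, then with probability at least $1-\delta$ every improving path of $\tilde f$ on $X_h$ with values in $[-\Lambda,\Lambda]$ has at most*

$$M^c\,\rho^{\,5\sqrt n/(2\theta)} \tag{3.2}$$

*vertices.*

*Proof.* The constants $c_i$ below depend only on $\theta$. Take $r=\lceil\sqrt n\,\rceil+\lceil1/\theta\rceil$, so that $\theta r-1\ge\theta\sqrt n$. By Lemma 3.2,

$$V\prod_{j=1}^{r-1}(\Delta\Phi_j)\le\rho^{\,n+(r-1)(r+4)/2}\le\rho^{\,3n/2+c_1\sqrt n}.$$

Set $\eta=M^{-c_2}\rho^{-3\sqrt n/(2\theta)}$ and insert (3.1) into (2.1). Since $\rho\le M$ and $K\le M$, the first term of (3.1) contributes at most

$$3\Lambda\,\rho^{\,3n/2+c_1\sqrt n}K^r\eta^{\theta\sqrt n}\le3\Lambda\,M^{c_1\sqrt n+r-c_2\theta\sqrt n}.$$

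We have $6\Lambda/\delta\le M^2$, so this is at most $\delta/2$ for a sufficiently large $c_2$. The second term contributes at most $M^{c_3n}e^{-\kappa N}$, which is at most $\delta/2$ for a sufficiently large $c$.

By Lemma 2.2(i), the paths have at most $3\Lambda\rho^{r-1}/\eta$ vertices. Since $1+3/(2\theta)\le5/(2\theta)$, this is bounded by (3.2) once $c$ is large enough. ∎

The sample size enters (3.2) only through a power that does not depend on $n$. We now bound the cost of the whole algorithm. Following [3], put $\hat f(x,\mu)=\hat G(x,F(x),\mu)$ and

$$\chi(x,\mu)=\max\{-d^T\nabla\hat f(x,\mu):x+d\in X,\ \|d\|\le1\}.$$

COROLLARY 3.4. *Let Assumption 3.1 hold. Suppose that on $X$, for $\mu\le\mu_0$, the function $\hat f(\cdot,\mu)$ is uniformly bounded and has a $\Gamma/\mu$-Lipschitz gradient. Fix $p\in(1/(2\gamma),1/2)$, put $\alpha=\min\{1-\tau,2\gamma p-1\}$, and let $\mathcal A$ be the event*

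$$\sup_X|\tilde f_t-\hat f(\cdot,\mu_t)|\le c_fN_t^{-p}\quad\text{for all }t.$$

*Let $\delta\in(0,1)$ and let $N_0$ be sufficiently large. With probability at least $\mathrm{Prob}(\mathcal A)-\delta$, for every $\varepsilon\in(0,1)$ the algorithm reaches a point with $\chi(x,\mu_t)\le\varepsilon$ within*

$$C\,\varepsilon^{-(5\sqrt n/(2\theta)+c(\gamma+3))/\alpha}$$

*iterations. Here $C$ depends only on $n$, $\delta$, the parameters of the algorithm, and the constants in the hypotheses.*

*Proof.* On $\mathcal A$, all the $\tilde f_t$ are bounded by one constant $\Lambda$. Apply Theorem 3.3 to sweep $t$ with failure probability $\delta h_t/2$. Then $M=O(h_t^{-\gamma-3})$, and the condition on $N_t$ holds for all $t$ if $N_0$ is large. Summing (3.2), the sweeps up to $t$ take $O(h_t^{-5\sqrt n/(2\theta)-c(\gamma+3)})$ iterations.

At the stencil failure that ends sweep $t$, Taylor's theorem gives

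$$\mp\,\partial_i\hat f(x,\mu_t)\le\frac{\Gamma h_t}{2\mu_t}+\frac{2c_f}{h_tN_t^p}$$

whenever $x\pm h_te_i\in X$. Since $x\in X_{h_t}$, these are all the feasible coordinate directions. Hence $\chi(x,\mu_t)=O(h_t^\alpha)$. Take the first $t$ for which this bound is at most $\varepsilon$. ∎

The event $\mathcal A$ is the uniform accuracy estimate studied in [3, Appendix B]. For the Gaussian problems of the next section, its probability tends to one as $N_0\to\infty$.

## 4. Lower bounds

We use problems of the form

$$\hat G(x,z,\mu)=G(x,z)=z,\qquad\phi(\xi,x)=f(x)+\xi^Tx,\qquad\xi\sim N(0,\mathrm{Id}). \tag{4.1}$$

They satisfy Assumption 3.1 with $\sigma=A=\theta=1$, $B=\sqrt n$, and $\kappa=1/2$. Sweep $t$ minimizes $f(x)+a_t^Tx$, where $a_t\sim N(0,\mathrm{Id}/N_t)$.

### 4.1. A landscape that measures the sampling error

In this subsection we work on the integer grid. The *staircase* in $\{0,\dots,q\}^j$ starts at zero and raises the coordinates by one in cyclic order. Position along it equals the coordinate sum. It is therefore an *induced* path: only consecutive vertices are adjacent.

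LEMMA 4.1. *The grid $\{0,\dots,q\}^{2k}$ contains an induced path $y^0=0,y^1,\dots$ with $2Q^k-1$ vertices.*

*Proof.* For $k=1$ take the staircase. For the induction step, take the staircase in two new coordinates. Over each of its $Q$ even positions place a copy of the old path, traversed alternately forward and backward. Over each odd position place only the vertex at which the preceding copy ends. The resulting path is induced and has $Q(2Q^{k-1}-1)+q=2Q^k-1$ vertices. ∎

LEMMA 4.2. *Let $q,k\ge1$ and $n'=24k^2+2k+1$. There is a function $g=T+R$ on $\{0,\dots,q\}^{n'}$ with the following properties.*

(i) *$T$ is a quadratic polynomial with $\|\nabla^2T\|\le1$, and $|\partial_iT|\le3$ on $[0,q]^{n'}$. Also $|R|\le6$ and $T(0)=R(0)=0$.*

(ii) *For every $b$ with $\|b\|_\infty\le\beta:=1/10$, coordinate search with complete polling on $g(z)+b^Tz$, started at zero, makes at least $Q^k$ moves. This holds however ties are broken.*

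*Proof.* Write $z=(y,w,m)$, with $2k$ *active* coordinates $y$, one *reference* coordinate $w$, and $24k^2$ *memory* coordinates $m$. Let $b_i$ and $b_w$ be the entries of $b$ belonging to $y_i$ and $w$. The search will first record $k$ base-$Q$ digits of each number

$$\lambda_{i,s}=sb_i-b_w\in[-2\beta,2\beta],\qquad1\le i\le2k,\quad s=\pm1.$$

Since $b_i=(\lambda_{i,+}-\lambda_{i,-})/2$, this determines $b_i$ accurately enough to follow the path of Lemma 4.1.

*Memory states.* Divide $m$ into $4k^2$ blocks labelled $(i,l,s)$, with $1\le l\le k$. Order the blocks by $i$, then by $l$, and then with $s=+1$ before $s=-1$. Each block has four counters and two flags. The counters lie on a staircase, at a position $c\in\{0,\dots,4q\}$. The flags take the values $(0,0)$, $(1,0)$, $(1,1)$ in turn, and may be nonzero only if $c$ is a multiple of four. A block with both flags raised is *closed* and stores the digit $j_{i,l,s}=c/4$.

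A memory state is *admissible* if every block follows these rules and all blocks after the first unclosed one are zero. The first unclosed block is called *current*.

Two admissible states are adjacent only if one arises from the other by advancing the counters or flags of its current block. Indeed, if they differ in a counter of some block, then one of the two positions is not a multiple of four, so that block has no raised flag and is current in both. If they differ in a flag, then that block is unclosed in one state, so all later blocks vanish in both.

For arbitrary $m$, let $j_{i,l,s}(m)$ be one quarter of the sum of the counters of block $(i,l,s)$. Define

$$\hat b_i(m)=2\beta\sum_{l=1}^k\big(j_{i,l,+}-j_{i,l,-}\big)Q^{-l},\qquad T(z)=-2|m|-\hat b(m)^Ty,$$

where $|m|$ is the coordinate sum. The map $\hat b$ is linear and $|\hat b_i|\le2\beta$. Its components involve disjoint sets of variables, with coefficients $\pm\beta Q^{-l}/2$. The bounds on $T$ in (i) follow.

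*Allowed points.* Let $(i,l,s)$ be the current block. Put $y^\circ=0$, $y^\bullet=e_i$ if $s=+1$, and $y^\circ=e_i$, $y^\bullet=0$ if $s=-1$. Thus $y^\bullet-y^\circ=se_i$, and $y^\bullet$ is the $y^\circ$ of the next block. At position $c=4j$, define the threshold

$$\vartheta=-2\beta+4\beta\Big(\sum_{l'<l}j_{i,l',s}Q^{-l'}+(j+1)Q^{-l}\Big)\in[-2\beta,2\beta].$$

The table lists the *allowed* pairs $(y,w)$ for each admissible $m$, with an offset for each.

| Current block | Allowed $(y,w)$ and offset |
|---|---|
| $c=4j$, no flag | $(y^\circ,0)$: $0$; $\ (y^\bullet,0)$: $-1-\vartheta$; and, if $j<q$, $(y^\circ,1)$: $-1$ |
| $c=4j+1$ | $(y^\circ,1)$: $0$ |
| $c=4j+2$ | $(y^\circ,1)$: $0$; $\ (y^\circ,0)$: $-1$ |
| $c=4j+3$ | $(y^\circ,0)$: $0$ |
| $c=4j$, one flag | $(y^\bullet,0)$: $0$ |
| none (all closed) | $(y^\nu,0)$: $-\nu/(2Q^k)-\hat b(m)^Ty^\nu$, with $y^\nu$ from Lemma 4.1 |

At allowed points set $g=-2|m|+\text{offset}$. Then $|R|=|g-T|\le2$ at these points. Everywhere else set $R=6$. A move from an allowed point to any other kind of point raises $g$ by at least $6-2-3=1>\beta$, so it is never made.

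*The run.* Consecutive memory states share exactly one allowed pair. By the table and the adjacency property above, the allowed points form an induced tree rooted at zero. Until all blocks are closed, each edge directed away from the root lowers $g$ by at least $1-2\beta>\beta$. The search therefore moves away from the root until it has closed every block.

The tree branches only at the pairs $(y^\circ,0)$ with $c=4j$ and $j<q$. There the two available moves change $g+b^Tz$ by

$$-1+b_w\quad(\text{raising }w),\qquad-1-\vartheta+sb_i\quad(\text{changing }y_i).$$

The first leads to position $4j+4$, and is chosen only if $\lambda_{i,s}\ge\vartheta$. The second closes the block with digit $j$, and is chosen only if $\lambda_{i,s}\le\vartheta$. At $j=q$ the block closes without a test. By induction on $l$, once block $(i,l,s)$ is closed,

$$0\le\lambda_{i,s}+2\beta-4\beta\sum_{l'\le l}j_{i,l',s}Q^{-l'}\le4\beta Q^{-l}.$$

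When all blocks are closed, we therefore have $y=0$ and $|b_i-\hat b_i(m)|\le2\beta Q^{-k}$ for all $i$. A move from $y^\nu$ to $y^{\nu+1}$ then changes $g+b^Tz$ by at most $(-1/2+2\beta)Q^{-k}<0$. The search follows the entire path of Lemma 4.1, which has $2Q^k-2\ge Q^k$ edges. ∎

### 4.2. Smooth objectives

For (4.1) the measure $\chi$ does not depend on $\mu$. It is the usual stationarity measure of $f$.

THEOREM 4.3. *Let $n\ge36$, $\delta\in(0,1)$, and $N_0\ge N_*(n,\gamma,\delta)$. For each $\varepsilon\in(0,1/2]$ there is a $C^\infty$ function $f$, with $|f|\le4n$ and $\|\nabla^2f\|$ bounded by an absolute constant on $X$, such that the following holds. With probability at least $1-\delta$, the algorithm applied to (4.1) makes at least*

$$(2\varepsilon)^{-\lfloor\sqrt n/6\rfloor}$$

*iterations, all in one sweep, before it reaches a point with $\chi\le\varepsilon$.*

*If $f$ is evaluated exactly, the same statement holds with exponent $\lfloor(n-3)/2\rfloor$.*

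*Proof.* The probability that $\|a_j\|_\infty>h_j/10$ for some $j\ge0$ is at most

$$2n\sum_{j\ge0}\exp\big(-N_04^{(\gamma-1)j}/200\big).$$

Choose $N_*$ so that this is at most $\delta$, and work on the complementary event.

Let $k=\lfloor\sqrt n/6\rfloor$, so that $n'\le n-3$. Choose $h=h_t\in(\varepsilon,2\varepsilon]$ and take $T,R$ from Lemma 4.2. Write $x=h(z,u,v)$, where $z$ has $n'$ entries, $u$ has two, and $v$ has the rest, including the last. With $x'=h(z,v)$, define

$$T'=T(z)-2(u_1+u_2),\qquad U(x)=4(hu_1-hu_2)^2+4(1-hu_1)^2\frac{\|x'\|^2}{1+\|x'\|^2}.$$

The *ramp* consists of the mesh points with $z=0$, $v=0$, and $u$ on the staircase. The *face* consists of those with $u=(q,q)$ and $v=0$. Define $R'$ to be $-U/h^2$ on the ramp, $R(z)$ on the face, and $10$ at all other mesh points. The first two definitions agree at their common point, and $|R'|\le10$.

Let $\Psi$ be a fixed radial $C^\infty$ function with values in $[0,1]$, equal to one near zero and supported in the open ball of radius $1/2$. Set

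$$f(x)=h^2T'(x/h)+U(x)+h^2\sum_{y\in X_h}R'(y)\,\Psi\Big(\frac{x-y}h\Big)-\frac{h^2}{2\pi}\sin\frac{2\pi x_n}h.$$

The bumps have disjoint supports, so $f$ satisfies the stated bounds. On the mesh, $f=h^2(T'+R')+U$.

Consider an earlier sweep, with stencil size $H\ge2h$. The points $He_i$ lie on neither the ramp nor the face, and $U(He_i)\ge2H^2$. The sampled objective at $He_i$ therefore exceeds its value at zero by at least

$$2H^2-3hH-H^2/10>0.$$

Every earlier sweep thus fails at once, at zero.

In sweep $t$, measure values in units of $h^2$. The sampling error is then a linear function of $(z,u,v)$ with coefficients at most $1/10$ in absolute value. Each forward step on the ramp lowers $f$ by $2$. Each step to a point outside the ramp and the face raises $f$ by at least $4$. Hence the search climbs the staircase in $u$, enters the face at $z=0$, and stays in the face.

On the face $U=0$, and the objective is $g(z)+b^Tz$ up to a constant, with $\|b\|_\infty\le1/10$. By Lemma 4.2 the search makes at least $Q^k\ge(2\varepsilon)^{-k}$ moves there. All iterates so far have $x_n=0$ and $\partial_nf=-h$. Taking $d=e_n$ shows that $\chi\ge h>\varepsilon$ at each of them.

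For exact evaluations, take $k=\lfloor(n-3)/2\rfloor$ and $n'=2k$. Use $T=0$, with $R(y^\nu)=-\nu/(2Q^k)$ on the path of Lemma 4.1 and $R=6$ elsewhere. The same construction applies. ∎

Strong convexity does not remove the dependence on $\sqrt n$, even for condition numbers close to one.

COROLLARY 4.4. *Let $n\ge36$ and $\omega,\delta\in(0,1)$. There is a $C^\infty$ function $f$ with $\|\nabla^2f-\mathrm{Id}\|\le\omega$ such that, for (4.1) with $N_0\ge C\omega^{-2}\log(2n/\delta)$, the first sweep makes at least $2^{\lfloor\sqrt n/6\rfloor}$ moves with probability at least $1-\delta$. The constant $C$ is absolute.*

*Proof.* Use Lemma 4.2 with $q=1$, and write $x=(z,v)$. For a small absolute constant $c_0$, set

$$f(x)=\frac12\sum_i\Big(x_i-\frac12\Big)^2+c_0\omega\Big(T(z)+\sum_iv_i+\sum_{y\in\{0,1\}^{n'}}R(y)\Psi(z-y)\Big).$$

The first term is constant on $\{0,1\}^n$. If $\|a_0\|_\infty\le c_0\omega/10$, then $v$ stays at zero and Lemma 4.2 applies. The Gaussian tail bound gives the probability. ∎

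### 4.3. Discrete samples

Assumption 3.1(ii) cannot be dropped from Theorem 3.3. Call a grid point *even* if its integer coordinates have an even sum. At least half of the points are even, and no two even points are adjacent.

PROPOSITION 4.5. *In (4.1), let $\xi$ instead be uniform on $\{-1,1\}^n$. Suppose that $N+1\le Q^b$ and $k=\lfloor(n-1)/(2b+2)\rfloor\ge1$. There is a function $f$ on $X_h$, with $|f|\le3n+1$, such that for every sample the sweep from some starting point makes at least $Q^k$ moves.*

*Proof.* Write $x=h(y,m)$, where $y$ has $2k$ entries. The $y$-part of the sample mean takes at most $(N+1)^{2k}\le Q^{n-2k-1}$ values. Assign each value to a different even $m$, and call it $a(m)$. For these $m$ put

$$f(hy^\nu,hm)=-\frac{\nu}{2Q^k}-h\,a(m)^Ty^\nu,$$

and put $f=3n+1$ elsewhere. Start at $h(0,m)$, where $a(m)$ matches the sample. The error in $y$ cancels exactly, and the only improving moves follow the path of Lemma 4.1. ∎

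## 5. Other error models

An error with more independent terms is harder to cancel. The next theorem gives the resulting exponent for each degree.

THEOREM 5.1. *Fix $d\ge1$.*

(i) *Let $P(x)=\sum_{|\alpha|\le d}\zeta_\alpha x^\alpha$, where the $\zeta_\alpha$ are independent with densities bounded by $K_0\ge1$. Let $f:X_h\to\mathbb R$ be arbitrary, $\Lambda\ge1$, and $u=\lceil n^{1/(d+1)}\rceil$. With probability at least $1-\delta$, every improving path of $f+P$ with values in $[-\Lambda,\Lambda]$ has at most*

$$72\,n\Lambda^2K_0^2\,\delta^{-1}Q^{(2d+1)u+4d}$$

*vertices.*

(ii) *There are $c_d>0$ and $n_d$ such that, for $n\ge n_d$ and every $q\ge1$, some $f:X_h\to[-4,4]$ has the following property. For every polynomial $P$ of degree at most $d$ with $|P|\le1$ on $X$, there is a starting point from which the sweep on $f+P$ makes at least $Q^{c_dn^{1/(d+1)}}$ moves, under every polling order.*

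*Proof.* (i) Take $\psi(x)=(x^\alpha)_{|\alpha|\le d}$ and $s=0$. Put $t=d(u+1)$ and $r=\binom td\ge u^d+1$. By Lemma B.1, flats of fewer than $r$ points have at most $\Phi=2Q^t$ elements.

For a free sequence of length $r$, the matrix $(x_j^\alpha)$ has a nonzero $r\times r$ minor. Each column is $h^{|\alpha|}$ times an integer vector, so this minor is at least $h^{dr}$ in absolute value. Condition on the coefficients outside the minor. The $r$ values of $P$ then have joint density at most $(K_0Q^d)^r$. Apply Lemma 2.2(ii) with $K=K_0Q^d$, noting that $n/(r-1)\le u$.

(ii) Let $D_j=\binom{j+d}d$, and let $k$ be the largest integer with

$$(k+6)D_{2k}+2k+1\le n/2.$$

For large $n$ we have $k\ge c_dn^{1/(d+1)}$. Put $\epsilon=1/(16Q^k)$. In $j$ variables, the polynomials of degree at most $d$ bounded by one on the unit cube have an $\epsilon$-net $\mathcal N_j$ in the supremum norm, of size at most $(3/\epsilon)^{D_j}\le Q^{(k+6)D_j}$.

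Write $x=h(y,m)$, where $y$ has $2k$ entries. For each even $m$, choose $g_m$ independently and uniformly from $\mathcal N_{2k}$. For a fixed $P\in\mathcal N_n$, each $g_m$ is within $\epsilon$ of $P(\cdot,hm)$ with probability at least $Q^{-(k+6)D_{2k}}$. There are at least $Q^{n-2k-1}$ even $m$. The probability that some $P\in\mathcal N_n$ has no such match is therefore at most

$$\exp\big((k+6)D_n\log Q-Q^{n/2}\big).$$

This is less than one for $n\ge n_d$, uniformly in $Q\ge2$. Fix a choice in which every member of $\mathcal N_n$ is matched. Every $P$ in the statement is then matched to within $2\epsilon$.

Put $f(hy^\nu,hm)=-\nu/(2Q^k)-g_m(hy^\nu)$ for even $m$, and $f=4$ elsewhere. Start at $h(0,m)$ with a matching $m$. Each forward step along the path of Lemma 4.1 lowers $f+P$ by at least $1/(2Q^k)-4\epsilon>0$, and every other move raises it. ∎

At the other extreme, suppose that the errors at different mesh points are independent, with densities bounded by $K\ge1$. Take orthonormal vectors $\psi(x)$, $s=0$, and $r=\lceil n\log Q\rceil+1$. Then $\Phi=r-1$, and Lemma 2.2(ii) bounds the sweep by a polynomial in $n$, $\Lambda$, $K$, $1/\delta$, and $\log Q$.

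Lemma 2.2 also applies to combinatorial local search.

COROLLARY 5.2. *Consider any graph of degree at most $\Delta$ whose vertices are at most $2^n$ vectors in $\{0,1\}^m$. Let $f$ be any function on the vertices, and let $\zeta_1,\dots,\zeta_m$ be independent with densities bounded by $K\ge1$. For $\Lambda\ge1$, with probability at least $1-\delta$, every improving path of $f(x)+\zeta^Tx$ with values in $[-\Lambda,\Lambda]$ has at most*

$$9\Delta\Lambda^2K^2\delta^{-1}2^{3\lceil\sqrt n\,\rceil}$$

*vertices.*

*Proof.* Take $\psi(x)=x$, $s=0$, and $r=\lceil\sqrt n\,\rceil+1$. A subspace of dimension $j$ contains at most $2^j$ binary vectors. A free sequence has a nonzero integer minor, so $\pi(\eta)=(K\eta)^r$ as in the preceding proof. Apply Lemma 2.2(ii). ∎

For 3-FLIP on a graph with $n$ nodes and independent edge weights in $[-1,1]$, take the cut vectors as vertices. Then $\Delta\le n^3$ and $\Lambda\le n^2$. Every run has length $2^{O(\sqrt n)}K^2/\delta$ with probability at least $1-\delta$. The exponent $\sqrt n$ in the lower bound of [14] is therefore optimal.

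## 6. Conclusions

Under Assumption 3.1, the Monte Carlo error in the method of [3] lowers the worst-case exponent of a sweep from order $n$ to order $\sqrt n$. Smooth objectives attain the latter order. This supports the observation in [3] that sweeps are unlikely to exhaust the mesh. It also shows that simple decrease with a common sample has no complexity bound with an exponent independent of the dimension.

We have determined the order of the exponent, but not its constant. For (4.1), our bounds on the coefficient of $\sqrt n$ in the sweep length are $1/6$ and $5/2$. For $d\ge2$, the lower bound uses a starting point that depends on the error, and we do not know the exponent for a fixed start.

## Appendix A. Examples satisfying Assumption 3.1

If $\phi(\xi,\cdot)$ is a Gaussian random field, part (ii) holds with $\kappa=1/2$.

Next let $\phi$ be a polynomial in $\xi$, say $\phi(\xi,x)=\phi_0(x)+\ell(x)^Tg(\xi)$, where $g$ lists $D$ distinct nonconstant monomials. Suppose that $\xi$ has a density and that $g(\xi)$ has finite second moments. No nontrivial combination of the $g_i$ is constant, so $g(\xi)$ has a nonsingular covariance matrix. Part (i) follows if $\ell$ is bounded and $\|\ell(x)-\ell(y)\|\ge c\|x-y\|$ for some $c>0$.

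For the same reason, the partial derivatives of $g$ at all points together span $\mathbb R^D$. The polynomial map $(\xi^1,\dots,\xi^D)\mapsto\sum_jg(\xi^j)$ thus has rank $D$ somewhere, and hence almost everywhere. This sum therefore has a density. It follows that the characteristic function of $g(\xi)$ has modulus less than one away from zero and tends to zero at infinity. Together with its second-order expansion at zero, this proves part (ii).

In particular, parts (i) and (ii) hold for the least squares integrand $(c^Tx-y)^2$ when $(c,y)$ has a density and finite fourth moments.

Part (iii) holds for $\hat G=z+R(x,\mu)$ with $A=\theta=1$, for any function $R$. It also holds for $\hat G=\sqrt{z^2+4\mu^2}+R(x,\mu)$, the smoothing of $|z|$ used in [3], with $A=3$ and $\theta=1/2$. In that case the preimage of an interval of length $\eta$ is covered by two intervals of length at most $\sqrt{4\mu\eta+\eta^2}$.

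## Appendix B. The size of a polynomial flat

The following is a variant, for the grid, of rank estimates in [12, 15].

LEMMA B.1. *Let $t\ge d\ge1$ and $Y\subseteq X_h$. If the restrictions to $Y$ of the polynomials of degree at most $d$ form a space of dimension less than $\binom td$, then $|Y|\le2Q^t$.*

*Proof.* Order the monomials by degree and then lexicographically. Keep each monomial that is not, on $Y$, a linear combination of earlier ones. The kept monomials are a basis of the functions on $Y$, so there are $|Y|$ of them.

Every divisor of a kept monomial is kept, because multiplication preserves the order. Every exponent is at most $q$, because $\prod_{j=0}^q(x_i-jh)$ vanishes on $Y$. The supports of the kept monomials therefore form a family closed under taking subsets. By hypothesis, this family has fewer than $\binom td$ members of size at most $d$.

By the Kruskal–Katona theorem [10, 13], any $\binom ti$ sets of size $i$, where $d\le i\le t$, contain at least $\binom td$ distinct subsets of size $d$. Our family thus has fewer than $\binom ti$ members of each such size $i$, and none of size $t$ or more. A support of size $i$ carries at most $q^i$ monomials. Hence

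$$|Y|\le\binom tdq^d+\sum_{i=d}^t\binom tiq^i\le2Q^t.\qquad∎$$
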